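# A Sharp Local Power Boundary for Restricted Mean Survival Time Comparisons with Strong Error Control in Many-Arm Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai and Hu (2026) compare $K$ treatments with a shared control on the restricted mean survival time (RMST) scale, using a step-down max-$T$ procedure. We determine how far its sample size can be reduced when $K$ is large. We consider local alternatives with finitely many strata and the same censoring law in every arm, under which $m_1$ arms share an effect and $m_0$ arms are identical to the control. Power is the expected fraction of effective arms declared effective, and the sample size tends to infinity before $K$ does. Let $I$ be the information per patient in the effect and $R\le I$ the part carried by the RMST contrasts. To first order, max-$T$ at a fixed restriction time needs $2\log K/R$ patients per arm. We prove that the minimum over all procedures with strong family-wise error control along local sequences is

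$$\max\left\{\frac{2\log(m_0+1)}{I},\ \frac{\log m_1}{2R}\right\}.$$

This holds under every outcome-independent covariate-adaptive design that attains its target allocation, provided the experimental arms have equal shares and the control share is at least as large. A single procedure, which groups the arms and applies a midrange test within each group, attains the minimum for all effect shapes with $R>0$. In this regime the fixed-time max-$T$ procedure uses four times the necessary sample size when all arms are effective, and $I/R$ times when one is. If $R\ge I/4$, RMST conclusions need no more patients than step-down log-rank testing with optimal weights.

## 1 Introduction

A confirmatory trial with several experimental arms must limit the probability of any false efficacy claim, whichever treatments work. For survival endpoints, such claims are increasingly expressed through the RMST, which needs no model for the hazards. Munko et al. (2024) developed multiple RMST contrast tests for independent samples. Zhai and Hu (2026), hereafter ZH, treated covariate-adaptive randomization (CAR). They recommend a stratum-standardized estimator combined with a step-down max-$T$ procedure in the sense of Romano and Wolf (2005).

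In their simulations this procedure is more powerful than the stratified log-rank test when the benefit wanes, and less powerful when the benefit is constant or delayed. They therefore advise choosing between the two in advance. The trade-off is well understood for two arms (Tian et al., 2018; Magirr et al., 2024; Meng, Tian and Uno, 2026), and searching over restriction times can soften it (Horiguchi et al., 2018; Sun, Schaubel and Tchetgen Tchetgen, 2025). With many arms, however, most of the sample size pays for multiplicity. It has not been clear how much of that cost is necessary, or whether it must be paid with RMST information alone.

The general theory of multiple testing does not settle the matter. Step-down rules are optimal for certain maximin criteria (Lehmann, Romano and Shaffer, 2005), while optimal rules for average power have been computed for small families (Rosset et al., 2022). Power can also be gained by estimating the number of true null hypotheses (Finner and Gontscharuk, 2009), by using independent auxiliary statistics (Bourgon, Gentleman and Huber, 2010; Cai, Sun and Wang, 2019), or by using negative statistics as controls for positive ones (Barber and Candès, 2015; Janson and Su, 2016). Our procedure draws on the last two ideas. To our knowledge, neither the boundary derived here nor the midrange rule has appeared before.

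We make two contributions. Both power results concern the local, many-arm regime of Section 2, in which the effective arms share one effect and the others equal the control.

- We prove a lower bound on the sample size of every locally valid procedure, at a fixed restriction time or over a range of them. The ineffective arms impose a cost governed by the total information $I$. Only the effective arms impose a cost governed by the RMST information $R$, and its constant is one quarter of the Bonferroni constant.
- We construct a procedure that attains the bound without knowing the effect shape or the number of effective arms. For every fixed $K$, it controls the family-wise error rate (FWER) asymptotically under arbitrary treatment effects and arm-specific censoring that is independent within strata.

Section 2 sets up the problem, and Section 3 gives the lower bound and the boundary of max-$T$. Section 4 presents the optimal procedure. Section 5 illustrates the results and Section 6 discusses their limits. The proofs are in the Supplementary Material.

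## 2 Framework

### 2.1 Trial and hypotheses

There are $N$ subjects, a control arm $0$, experimental arms $1,\dots,K$, and strata $s=1,\dots,J$ with probabilities $p_s>0$. Let $T(a)$ and $C(a)$ be the potential event and censoring times under arm $a$. Follow-up ends at $\bar\tau$. For $\mathcal T=[\tau_L,\tau_U]\subset(0,\bar\tau]$, define

$$\theta_k(\tau)=E\min\{T(k),\tau\}-E\min\{T(0),\tau\},\qquad H_k:\ \theta_k(\tau)\le0\ \text{ for all }\tau\in\mathcal T .$$

These are the process-wise hypotheses of ZH. Taking $\tau_L=\tau_U$ gives their fixed-time hypotheses.

Let $\hat\mu_a(s,t)$ be the Kaplan–Meier RMST at $t$ in the cell formed by arm $a$ and stratum $s$, and let $\hat p_s$ be the observed stratum frequency. The standardized contrast is

$$\hat\theta_k(\tau)=\sum_s\hat p_s\{\hat\mu_k(s,\tau)-\hat\mu_0(s,\tau)\}.$$

The procedure of ZH takes the supremum over $\mathcal T$ of each studentized contrast. At each step it compares these statistics with the multiplier quantile of their maximum over the hypotheses not yet rejected.

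### 2.2 Assumptions

**Assumption 1 (Sampling and randomization).** The subjects' strata and potential times are independent and identically distributed, and $J$ is fixed. Given all strata, the assignments are independent of the potential times and follow a prespecified rule. In every stratum, the fraction assigned to arm $a$ converges in probability to $\pi_a>0$, where $\pi_1=\dots=\pi_K=\pi\le\pi_0$.

**Assumption 2 (Censoring and positivity).** In every arm and stratum, $T(a)$ is positive, continuously distributed, and independent of $C(a)$, and $\min\{T(a),C(a)\}\ge\bar\tau$ has positive probability. In every arm, $P\{T(a)<\tau_L\}>0$.

Assumption 1 covers simple randomization, stratified blocks, and equal-allocation minimization under the conditions in ZH. Write $n=N\pi$ for the size of an experimental arm and $\rho=(\pi/\pi_0)^{1/2}\le1$.

### 2.3 Local alternatives and information

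A *reference law* satisfies Assumption 2 and gives all arms in stratum $s$ the same hazard $\lambda_s>0$ and the same censoring curve $G_s(t)=P(C\ge t\mid s)$. Let $\Lambda_s$ and $S_s$ be the cumulative hazard and survival function, and put $y_s=G_sS_s$. Let $\mathbb H$ be the Hilbert space of functions of stratum and time with inner product

$$\langle f,g\rangle=\sum_sp_s\int_0^{\bar\tau}f_s\,g_s\,y_s\,d\Lambda_s .$$

A *local sequence* with bounded directions $h_0,\dots,h_K$ keeps the stratum and censoring laws fixed and gives arm $a$ the hazard

$$\lambda_s(t)\{1-n^{-1/2}h_{a,s}(t)+O(n^{-1})\},$$

with a remainder that is uniform in $t$. Along it, $\sqrt n\,\theta_k(\tau)\to\langle h_k-h_0,\kappa_\tau\rangle$, where

$$\kappa_{\tau,s}(u)=\frac{\mathbf 1(u\le\tau)}{y_s(u)}\int_u^\tau S_s(t)\,dt .$$

For a measure $\nu$ on $\mathcal T$, put $\kappa_\nu=\int\kappa_\tau\,d\nu(\tau)$. For a bounded effect shape $h$, define

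$$I=\|h\|^2,\qquad R=\sup_\nu\frac{\langle h,\kappa_\nu\rangle_+^2}{\|\kappa_\nu\|^2},\qquad R_{\max}=\max_{\tau\in\mathcal T}\frac{\langle h,\kappa_\tau\rangle_+^2}{\|\kappa_\tau\|^2},$$

where $\nu$ ranges over probability measures. These are the information used by the optimally weighted stratified log-rank test, by the best average of RMST contrasts, and by the best single contrast. Such averages are weighted Kaplan–Meier statistics (Pepe and Fleming, 1989).

We assume $R_{\max}>0$. Then $0<R_{\max}\le R\le I$, and $R=R_{\max}$ at a fixed restriction time.

### 2.4 Validity and power

Fix $\alpha\in(0,1/2)$ and a reference law.

**Definition 1 (Local validity).** For fixed $K$, a procedure is *locally valid* if the following holds along every local sequence. For any set of hypotheses that are true for all large $N$, the probability of rejecting at least one of them has limit superior at most $\alpha$.

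This requirement excludes Hodges-type procedures that test a smaller null hypothesis near the reference law. The procedure of ZH satisfies it, by their step-down argument and Lemma S1.

For $r>0$, put $\omega=(2r\log K)^{1/2}$. Choose $m_1\ge1$ experimental arms uniformly at random and give them the hazard $\lambda_s(1-\omega h_s/\sqrt n)$. The control and the other $m_0=K-m_1$ arms follow the reference law. Let $\Pi_{N,K}$ be the expected fraction of the $m_1$ effective arms that are rejected. Suppose that, as $K\to\infty$,

$$\frac{\log(m_0+1)}{\log K}\to\beta_0,\qquad\frac{\log m_1}{\log K}\to\beta_1 .$$

Necessarily $\max(\beta_0,\beta_1)=1$.

A procedure, specified for each $K$, has *boundary* $r_0$ if

$$\lim_{K\to\infty}\liminf_{N\to\infty}\Pi_{N,K}=1\ \text{ for }r>r_0,\qquad\limsup_{K\to\infty}\limsup_{N\to\infty}\Pi_{N,K}\le\alpha\ \text{ for }r<r_0 .$$

If the hazard is reduced by the small fraction $\varepsilon h$, the boundary corresponds to $n=2r_0\log K/\varepsilon^2$ patients per arm. Ratios of boundaries are therefore first-order ratios of sample sizes.

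## 3 Limits on Power

### 3.1 A lower bound for all procedures

Define

$$r^*=\max\left\{\frac{\beta_0}{I},\ \frac{\beta_1}{4R}\right\}.\tag{3.1}$$

**Theorem 1 (Lower bound).** Suppose Assumptions 1 and 2 hold, and consider the alternatives of Section 2.4. If a procedure is locally valid for every $K$ and $r<r^*$, then

$$\limsup_{K\to\infty}\limsup_{N\to\infty}\Pi_{N,K}\le\alpha .$$

This holds even if the procedure is randomized and is given the reference law, $h$, $r$, and $m_1$.

**Remark 1 (Two obstacles).** The first term in (3.1) is the familiar cost of finding a signal among noise coordinates (Ingster, 1997; Donoho and Jin, 2004). It involves $I$ because an effective arm differs from an ineffective one in every direction of $h$.

The second term arises from arms that could be present but are not. Such an arm has no RMST benefit, yet resembles the effective arms in all other respects. Below the boundary, enough of these arms can be hidden among the effective ones that rejecting a fixed fraction of the latter would cause a false claim. The perturbation is related to those used for estimating mixture proportions (Cai, Jin and Low, 2007).

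### 3.2 The max-$T$ procedures

**Theorem 2 (Boundaries of max-$T$).** Under Assumptions 1 and 2 and the alternatives of Section 2.4, the following hold for all $(\beta_0,\beta_1)$.

(a) The standardized RMST max-$T$ procedure of ZH has boundary $1/R_{\max}$.

(b) The max-$T$ procedure based on stratified log-rank statistics with weight $h$, calibrated by their limiting null distribution, has boundary $1/I$.

Both statements hold for the single-step and the step-down versions.

The procedure in (b) is the benchmark for log-rank testing. It requires the shape $h$, and it need not be valid for the hypotheses $H_k$.

## 4 An Optimal Procedure

### 4.1 The midrange rule

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Given studentized contrasts $V_1,\dots,V_K$, the *midrange rule* rejects $H_k$ when

$$V_k+\min_jV_j>2z_\alpha .\tag{4.1}$$

**Lemma 1 (Validity under arbitrary correlation).** Let $(V_k)$ be jointly Gaussian with unit variances and any correlation matrix. The probability that $V_k+\min_jV_j\ge2z_\alpha$ for some $k$ with $EV_k\le0$ is at most $\alpha$.

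The threshold does not involve $K$. A large group of null arms tends to contain a strongly negative statistic, and that statistic supplies the multiplicity correction.

**Remark 2 (The factor four).** If all arms have standardized effect $\delta$ and independent errors, the smallest statistic is about $\delta-(2\log K)^{1/2}$. Rule (4.1) then needs $2\delta>(2\log K)^{1/2}$ to first order, whereas max-$T$ needs $\delta>(2\log K)^{1/2}$.

### 4.2 Grouping by the remaining information

Ineffective arms weaken (4.1) by lowering the minimum. We separate them from the effective arms using the part of the data that is asymptotically independent of the tested contrasts.

Fix a finite grid $\mathcal D\subset(0,\bar\tau]$ and a finite set $\mathcal N$ of finitely supported probability measures on $\mathcal T$. At a fixed restriction time, $\mathcal N$ consists of one point mass. Put $d=J|\mathcal D|$, $L=\lceil\log K\rceil$, and

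$$B_k=\sqrt n\,\{\hat\mu_k(s,t)-\hat\mu_0(s,t)\}_{s\le J,\ t\in\mathcal D}\in\mathbb R^d .$$

All covariances below are estimated from the plug-in influence functions of ZH. Draw $U$ uniformly from $[0,1]^d$, independently of the data.

**Definition 2 (Grouped midrange procedure).** For each $\nu\in\mathcal N$, perform the following steps.

1. Compute $X_k=\sqrt n\int\hat\theta_k\,d\nu$ and its studentized version $V_k$. Reject $H_k$ if $V_k>\log N$. Let $\hat{\mathcal I}=\{k:|V_k|\le\log N\}$.
2. For $k\in\hat{\mathcal I}$, form the residual
$$Y_k=B_k-\widehat{\operatorname{Cov}}(B_k,X_{\hat{\mathcal I}})\,\widehat{\operatorname{Var}}(X_{\hat{\mathcal I}})^{-1}X_{\hat{\mathcal I}} .$$
3. Give arm $k$ the label $\lfloor Y_k+U\rfloor$, with each coordinate truncated to $[-L,L]$. Arms with equal labels form a group. Let $M$ be the number of groups.
4. Apply (4.1) within each group at level $\alpha/(M|\mathcal N|)$.

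A hypothesis is rejected if it is rejected for some $\nu$. Nothing is rejected if a required estimate is undefined.

The procedure uses neither multiplier draws nor a simulation of the design.

**Theorem 3 (Strong error control).** Suppose Assumption 1 holds, and fix $K$, $\mathcal D$, and $\mathcal N$. Under every fixed law satisfying Assumption 2, the FWER of the grouped midrange procedure has limit superior at most $\alpha$. The procedure is also locally valid at every reference law.

The first assertion allows any treatment effects, and censoring that depends on both arm and stratum.

### 4.3 Attaining the boundary

Let the grids $\mathcal D_K$ increase to a dense subset of $(0,\bar\tau]$. Let the sets $\mathcal N_K$ increase to a weakly dense set of probability measures on $\mathcal T$. Let both grow slowly enough that

$$|\mathcal D_K|\log\log K+\log|\mathcal N_K|=o(\log K).\tag{4.2}$$

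**Theorem 4 (Attainment).** Under Assumptions 1 and 2 and the alternatives of Section 2.4, the grouped midrange procedure with these choices has boundary $r^*$. The same procedure does so for every reference law, every bounded $h$ with $R_{\max}>0$, and every $(\beta_0,\beta_1)$.

**Corollary 1 (How far max-$T$ can be improved).** Under the conditions of Theorem 4:

(a) At a fixed restriction time, the ratio of the optimal boundary to that of RMST max-$T$ is $\max\{\beta_0R/I,\ \beta_1/4\}$.

(b) For any $\mathcal T$, RMST max-$T$ has the optimal boundary if and only if $\beta_0=1$ and $h$ is a positive multiple of some $\kappa_\tau$ with $\tau\in\mathcal T$.

(c) If $R\ge I/4$ or $\beta_1=0$, then $r^*\le1/I$, the boundary of optimally weighted log-rank max-$T$.

The next result gives a broad class of cases in which (c) applies to the process-wise hypotheses.

**Proposition 1 (Constant and waning benefit).** Suppose that $\Lambda_s=\gamma_s\Lambda_*$ for arbitrary constants $\gamma_s>0$, where $\log\Lambda_*$ is concave. Suppose also that censoring does not depend on the stratum, and that $h$ is nonnegative, nonincreasing, and common to all strata. Then

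$$R\ge\tfrac12\|h\mathbf 1_{\mathcal T}\|^2 .$$

In particular, $R\ge I/4$ if at least half of the information $I$ accrues during $\mathcal T$.

The concavity condition holds for Weibull and Gompertz baselines and for every nonincreasing hazard. The constants $\gamma_s$ may contain any interactions among the randomization factors.

## 5 Illustration

Consider one exponential stratum, no censoring before $\bar\tau$, and the single restriction time $\bar\tau$. Suppose the hazard reduction is constant during the final fraction $q$ of follow-up and zero earlier. As the event rate tends to zero, $\kappa_{\bar\tau}(u)\to\bar\tau-u$, so that

$$\frac RI\to\frac{(q^2/2)^2}{q/3}=\frac{3q^3}{4}.$$

Table 1 gives the resulting ratios from Corollary 1(a).

**Table 1.** Optimal sample size as a fraction of the max-$T$ sample size, in the many-arm and rare-event limits.

| Effective arms | $(\beta_0,\beta_1)$ | Proportional hazards, $q=1$ | Delayed benefit, $q=1/2$ |
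|---|---|---|---|
| One | $(1,0)$ | $3/4$ | $3/32$ |
| $\sqrt K$ | $(1,1/2)$ | $3/4$ | $1/8$ |
| $K/2$ | $(1,1)$ | $3/4$ | $1/4$ |
| All | $(0,1)$ | $1/4$ | $1/4$ |

With one effective arm, the ratio tends to zero as $q\to0$, so the possible improvement is unbounded.

For small $K$, neither rule contains the rejections of the other. Take $K=3$, $\alpha=0.025$, and correlation $1/2$. The first max-$T$ critical value is about $2.35$, and $2z_\alpha\approx3.92$. At $V=(1.8,2.2,2.2)$, rule (4.1) rejects two hypotheses and max-$T$ rejects none. At $V=(0,0,3.5)$, only max-$T$ rejects.

## 6 Discussion

In the regime studied here, the choice of estimand does not determine which information may be used to handle multiplicity. The whole survival experience can separate effective from ineffective arms while every claim remains an RMST claim. RMST information is needed only to exclude arms that imitate a benefit, and Theorems 1 and 4 give that cost exactly.

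These are first-order results in which $N\to\infty$ precedes $K\to\infty$. We do not claim that the ratios in Table 1 are reached with three or four arms, and we have not studied finite-sample performance. The boundary also assumes a common effect among the effective arms. Heterogeneous effects, and disjunctive power with several effective arms, are not covered.

A harmful arm can block the other members of its group. One safeguard is to run max-$T$ at level $\alpha-\alpha'$ and the grouped procedure at a small fixed level $\alpha'$, and to take the union of their rejections. This union controls the FWER and still has boundary $r^*$.

## Supplementary Material

### S1 The Gaussian limit

We use the following results of ZH (Theorem 3, Proposition 4, and Sections S9 and S13), which hold under Assumptions 1 and 2.

- The error of $\hat\mu_a(s,t)$ equals the cell average of a bounded, centered influence function plus $o_p(N^{-1/2})$, uniformly over compact subsets of $(0,\bar\tau]$.
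- The standardized contrasts converge weakly as processes.
- The plug-in covariance estimators and the multiplier approximation are consistent.

Given the strata and assignments, the cells are independent samples. Hence any finite collection of standardized and cell-level contrasts is jointly asymptotically normal, with a consistently estimated covariance.

Let $W_0,\dots,W_K$ be independent centered Gaussian processes on $\mathbb H$ with $E\,W_a(f)W_a(g)=\langle f,g\rangle$. Under the reference law, let $M_i$ be the counting-process martingale of subject $i$, and define

$$W_{a,N}(f)=-(N\pi_a)^{-1/2}\sum_{i\text{ in arm }a}\int f\,dM_i ,$$

where $f$ is evaluated in the subject's stratum.

**Lemma S1.** Fix $K$. The log-likelihood ratio of a local sequence to the reference law is

$$\sum_{k=1}^K\Big\{W_{k,N}(h_k)-\tfrac12\|h_k\|^2\Big\}+W_{0,N}(h_0/\rho)-\tfrac12\|h_0/\rho\|^2+o_p(1).$$

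Along the sequence, $\sqrt n\,\hat\theta_k(\tau)$ converges, jointly in $k$ and as a process in $\tau$, to

$$W_k(f)-\rho W_0(f)+\langle h_k-h_0,f\rangle\tag{S1}$$

with $f=\kappa_\tau$. Jointly with these, the coordinate $(s,t)$ of $B_k$ has limit (S1) with $f=\kappa_t\mathbf 1_s/p_s$. The suitably scaled stratified log-rank score with weight $h$ has limit (S1) with $f=h$.

*Proof.* The stratum, assignment, and censoring factors cancel from the likelihood ratio. A subject with counting process $N_i$ and relative hazard $1-u$, where $u=O(n^{-1/2})$, contributes

$$-\int u\,dM_i-\tfrac12\int u^2\,dN_i+O(n^{-3/2}).$$

Given the strata and assignments, the terms $\int f\,dM_i$ are independent and centered, and they are bounded when $f$ is. The central limit theorem gives $(W_{a,N})_a\rightsquigarrow(W_a)_a$ for finitely many bounded arguments. The law of large numbers gives the quadratic terms. This proves the expansion and contiguity.

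At the reference law, the cell influence function is $-\int\kappa_t\,dM_i$, and $\hat p_s$ may be replaced by $p_s$ in the contrasts. Each listed statistic therefore equals $W_{k,N}(f)-\rho W_{0,N}(f)+o_p(1)$. For the log-rank score, this follows from its martingale representation, because the control fraction of each pairwise risk set tends uniformly to $\pi_0/(\pi_0+\pi)$. Le Cam's third lemma (van der Vaart, 1998, Chapter 6) gives (S1). Tightness and consistency carry over by contiguity. ∎

**Lemma S2.** For every $\eta>0$ there is a bounded $g$ with $\|h-g\|^2<R+\eta$ and $\langle g,\kappa_\tau\rangle\le0$ on $\mathcal T$. For every $\omega>0$, an arm can be given direction $\omega g$ so that its null hypothesis holds exactly against a control that follows the reference law.

*Proof.* Let $\mathcal K$ be the closed convex cone generated by $\{\kappa_\tau:\tau\in\mathcal T\}$. The projection of $h$ onto $\mathcal K$ has squared norm $R$. The residual $g^*$ satisfies $\langle g^*,\kappa_\tau\rangle\le0$ on $\mathcal T$ and $\|h-g^*\|^2=R$.

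Approximate $g^*$ in norm by a bounded $g'$, and put $g=g'-c$, where

$$c=\|g'-g^*\|\,\|\kappa_{\tau_U}\|\big/\langle1,\kappa_{\tau_L}\rangle .$$

Since $\kappa_\tau$ is nonnegative and increases pointwise in $\tau$, we have $\langle g,\kappa_\tau\rangle\le0$. Also $g\to g^*$ as $g'\to g^*$.

Finally, give the arm the survival functions

$$S_s(t)\Big\{1+\omega n^{-1/2}\int_0^{t\wedge\bar\tau}g_s\,d\Lambda_s\Big\}.$$

For large $n$ these define a local sequence with direction $\omega g$. Its RMST contrast is exactly $\omega n^{-1/2}\langle g,\kappa_\tau\rangle\le0$. ∎

### S2 Proof of Theorem 1

*Step 1: reduction to a Gaussian experiment.* Fix $K$ and a direction $g$ as in Lemma S2. Consider the finitely many local sequences in which the control follows the reference law and each experimental arm has direction $0$, $\omega h$, or $\omega g$. Direction $0$ means the reference law, and direction $\omega g$ uses the path in Lemma S2.

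Take a subsequence along which $\Pi_{N,K}$ tends to its limit superior $\Pi_K$. Refine it so that, under the reference law, the rejected set converges in distribution jointly with $\{W_{k,N}(h),W_{k,N}(g)\}_{k\ge1}$. The conditional law of the limiting set, given the Gaussian variables, defines a randomized procedure.

By Lemma S1 and Le Cam's third lemma, this procedure reproduces the limiting rejection probabilities under all the chosen sequences when arm $k$ is observed as $W_k(\cdot)+\langle h_k,\cdot\rangle$. It therefore has power $\Pi_K$. Its FWER is at most $\alpha$ when arms with direction $0$ or $\omega g$ are counted as null. We work in this experiment.

*Step 2: the case $r<\beta_0/I$.* Generate the effective set by first choosing $m_1-1$ arms, and then choosing one more uniformly from the remaining $m=m_0+1$ arms. Condition on the first choice. Let $Q$ be the resulting mixture, and let $P$ be the law under which all $m$ remaining arms have direction zero.

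The event that some remaining arm is rejected has $P$-probability at most $\alpha$. Its $Q$-probability, averaged over the first choice, is at least $\Pi_K$. Hence $\Pi_K\le\alpha+E_P|dQ/dP-1|$.

With $b=\omega\sqrt I$,

$$\frac{dQ}{dP}=\frac1m\sum_{j=1}^m e^{b\xi_j-b^2/2},$$

where the $\xi_j$ are independent standard normal under $P$. Fix $t>0$ and discard the terms with $\xi_j>b+t$. The discarded part has mean $1-\Phi(t)$. Each retained term is at most $e^{b^2/2+bt}$ and has mean at most one, so the retained average has variance at most $e^{b^2/2+bt}/m$. Thus

$$\Pi_K\le\alpha+2\{1-\Phi(t)\}+\big(e^{b^2/2+bt}/m\big)^{1/2}.$$

The last term is $K^{(rI-\beta_0)/2+o(1)}\to0$. Let $K\to\infty$ and then $t\to\infty$.

*Step 3: the case $r<\beta_1/(4R)$.* Choose $g$ with $4r\|h-g\|^2<\beta_1$. Put $m=m_1$ and $b=\omega\|h-g\|$. For some $\eta>0$ and all large $K$,

$$b^2\le\tfrac12(1-\eta)\log m .\tag{S2}$$

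Condition on the effective set, and let $P$ be the corresponding alternative. Under $Q$, switch each effective arm independently to direction $\omega g$ with probability $\epsilon=m^{-3/4}$.

The likelihood ratio of a switched arm to an unswitched one is $\ell_k=e^{-b\xi_k-b^2/2}$, where $\xi_k$ is standard normal under $P$. By (S2),

$$\chi^2(Q,P)=\{1+\epsilon^2(e^{b^2}-1)\}^m-1\le\exp(m^{-1/2}e^{b^2})-1\to0 .$$

The total variation distance $\Delta_K$ between $P$ and $Q$ therefore tends to zero.

Under $Q$, given the data and the procedure's randomization, the switches are independent with probabilities $\epsilon\ell_k/(1-\epsilon+\epsilon\ell_k)$. Fix $t>0$. If $\xi_k\le t$, this probability is at least $\epsilon e^{-bt-b^2/2}$.

Let $F$ be the fraction of the $m$ arms that are rejected and have $\xi_k\le t$. Put $\gamma=m^{1/4}e^{-bt-b^2/2}$, which tends to infinity by (S2). Rejecting a switched arm is an error, so

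$$\alpha\ge E_Q(1-e^{-\gamma F})\ge(1-e^{-\gamma})E_QF\ge(1-e^{-\gamma})(E_PF-\Delta_K).$$

The middle inequality follows from concavity on $[0,1]$. Averaging over the effective set gives

$$\Pi_K\le\frac{\alpha}{1-e^{-\gamma}}+\Delta_K+1-\Phi(t).$$

Let $K\to\infty$ and then $t\to\infty$. ∎

### S3 Proof of Theorem 2

Put $u_\tau=\kappa_\tau/\|\kappa_\tau\|$. By Lemma S1, after multiplication by $(1+\rho^2)^{1/2}$, the statistic for arm $k$ converges to

$$\tilde V_k=\sup_{\tau\in\mathcal T}\{W_k(u_\tau)-\rho W_0(u_\tau)+\langle h_k,u_\tau\rangle\}.$$

The rescaled critical value for $j$ remaining hypotheses converges to $c_j$, the $(1-\alpha)$ quantile of the maximum of $j$ such statistics with all $h_k=0$.

The processes $W_a(u_\tau)$ are continuous, have unit variance, and have a law that does not depend on $K$. Gaussian concentration of their suprema (Borell, 1975) and a union bound give $c_K\le\{1+o(1)\}(2\log K)^{1/2}$. Evaluating at a single $\tau$ gives $c_j\ge\{1-o(1)\}(2\log K)^{1/2}$ uniformly for $j\ge K/2$.

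As $K\to\infty$, an effective arm has $\tilde V_k=\omega\sqrt{R_{\max}}+O_p(1)$, and any other arm has $\tilde V_k=O_p(1)$. If $rR_{\max}>1$, a given effective arm is rejected at the first step with probability tending to one.

If $rR_{\max}<1$, choose $c$ with $(rR_{\max})^{1/2}<c<1$. Each statistic exceeds $c(2\log K)^{1/2}$ with probability tending to zero, uniformly in $k$. By Markov's inequality, at most $K/2$ statistics do so, with probability tending to one. On this event, induction over the steps shows that every critical value used exceeds $c(2\log K)^{1/2}$. The power therefore tends to zero.

This proves (a). For (b), replace the family $\{u_\tau\}$ by the single element $h/\|h\|$. ∎

### S4 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Let $\mathcal I_0$ index the nonpositive means, and suppose it is nonempty. Write $V_k-EV_k=v_k^T\xi$, where $\xi$ is a standard normal vector and $\|v_k\|=1$. The event in the lemma implies $F(\xi)\ge z_\alpha$, where

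$$F(\xi)=\tfrac12\Big(\max_{k\in\mathcal I_0}v_k^T\xi+\min_{k\in\mathcal I_0}v_k^T\xi\Big).$$

The function $F$ is odd, so $P\{F(\xi)\le0\}\ge1/2$. It is also 1-Lipschitz. For any function with these last two properties, the Gaussian isoperimetric inequality (Borell, 1975) gives $P\{F(\xi)>t\}\le1-\Phi(t)$ for all $t\ge0$. Let $t\uparrow z_\alpha$. ∎

*Proof of Theorem 3.* It suffices to bound the error probability for one $\nu$ by $\alpha/|\mathcal N|$. Let $x_{k,N}$ and $b_{k,N}$ be the population values of $X_k$ and $B_k$. A true $H_k$ implies $x_{k,N}\le0$.

Under either a fixed law or a local sequence, Section S1 shows that $(X_k-x_{k,N},B_k-b_{k,N})_k$ has a centered Gaussian limit with a consistently estimated covariance. The covariance of $(X_k)_k$ is nonsingular. Indeed, each experimental arm contributes its own independent term, whose variance is positive because $P\{T(k)<\tau_L\}>0$.

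Each $x_{k,N}$ either converges or has exact order $\sqrt N$. Let $\mathcal I$ index the former. With probability tending to one, $\hat{\mathcal I}=\mathcal I$ and step 1 rejects no true hypothesis.

Let $A_k$ be the limiting regression matrix in step 2. Since $X_{\mathcal I}=O_p(1)$,

$$Y_k=B_k-A_kX_{\mathcal I}+o_p(1).$$

The centered residuals thus have a joint Gaussian limit that is independent of the limit of $X_{\mathcal I}$.

Pass to a subsequence along which every coordinate of $b_{k,N}-A_kx_{\mathcal I,N}$ converges in $[-\infty,\infty]$. Because of $U$, each limiting coordinate of $Y_k+U$ is either infinite or has no atoms. The truncated labels therefore converge in distribution, jointly with $V_{\mathcal I}$, and their limit is independent of the limit of $V_{\mathcal I}$.

Given the limiting labels, the groups and $M$ are fixed, and the limit of $V_{\mathcal I}$ is Gaussian with unit variances. Lemma 1 bounds the error probability in each group by $\alpha/(M|\mathcal N|)$. Sum over the groups. The event in Lemma 1 is closed, so the portmanteau theorem transfers the bound to the limit superior along the subsequence. Every subsequence has such a refinement, which completes the proof. ∎

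### S5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Theorems 1 and 3 cover $r<r^*$. Fix $r>r^*$.

*Step 1: choice of directions.* The map $\nu\mapsto\kappa_\nu$ is continuous from the weak topology to $\mathbb H$. We can therefore choose $\nu$, belonging to $\mathcal N_K$ for all large $K$, such that $u=\kappa_\nu/\|\kappa_\nu\|$ and $\delta=\langle h,u\rangle$ satisfy $\delta>0$ and $4r\delta^2>\beta_1$.

The elements $\kappa_t\mathbf 1_s/p_s$, with $t\in\bigcup_K\mathcal D_K$, span a dense subspace of $\mathbb H$. To see this, let $f$ be orthogonal to all of them. By continuity,

$$\int_0^tS_s(v)\int_0^vf_s\,d\Lambda_s\,dv=0$$

for all $s$ and $t$. Differentiating shows that $f=0$.

Hence there are finitely many such elements $e_1,\dots,e_l$, not depending on $K$, with the following property. Put $e_i^\perp=e_i-\langle e_i,u\rangle u$, and let $f=\sum_ic_ie_i^\perp$ be the projection of $h$ onto their span. Then $I'=\delta^2+\|f\|^2$ satisfies $rI'>\beta_0$.

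*Step 2: the limit for fixed $K$.* As $N\to\infty$, all arms belong to $\hat{\mathcal I}$ with probability tending to one. The covariance in (S1) factors as $\{\mathbf 1(j=k)+\rho^2\}$ times an inner product. The limiting regression of $B_k$ on all the $X_j$ therefore involves only $X_k$. In the limit,

$$(1+\rho^2)^{1/2}V_k=W_k(u)-\rho W_0(u)+\langle h_k,u\rangle,$$

and the coordinate of $Y_k$ belonging to $e_i$ is

$$Y_{k,i}=W_k(e_i^\perp)-\rho W_0(e_i^\perp)+\langle h_k,e_i^\perp\rangle .$$

The labels converge jointly with $V$, as in Section S4, and rejection is defined by strict inequalities. It thus suffices to show that, in this Gaussian model, a given effective arm $k$ is rejected with probability tending to one as $K\to\infty$.

Since $M\le(2L+1)^d$, condition (4.2) shows that the threshold $z=z_{\alpha/(M|\mathcal N_K|)}$ is $o(\omega)$. Say that arm $j$ *blocks* $k$ if it is in the same group and $V_k+V_j\le2z$. Arm $k$ is rejected if no arm blocks it.

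*Step 3: effective arms do not block.* The minimum of $W_j(u)$ over the effective arms is at least $-(2\log m_1)^{1/2}-O_p(1)$. Uniformly over effective $j$, including $j=k$,

$$(1+\rho^2)^{1/2}(V_k+V_j)\ge\omega\{2\delta-(\beta_1/r)^{1/2}\}-o_p(\omega).$$

The coefficient of $\omega$ is positive. With probability tending to one, no effective arm blocks $k$.

*Step 4: ineffective arms do not block.* The coordinates $Y_{k,1},\dots,Y_{k,l}$ are $O_p(\omega)=o_p(L)$. With probability tending to one, their labels lie strictly inside the truncation range. Any arm $j$ in the same group then satisfies $|Y_{j,i}-Y_{k,i}|\le1$ for $i\le l$.

Suppose $j$ is ineffective. Multiply these differences by $c_i$ and sum. The control term cancels, and we obtain

$$W_j(f)\ge\omega\|f\|^2+W_k(f)-\sum_i|c_i| .$$

If $j$ blocks $k$, then also

$$-W_j(u)\ge\omega\delta+W_k(u)-2\rho W_0(u)-2\sqrt2\,z .$$

Adding $\delta$ times the second inequality to the first gives

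$$W_j(f-\delta u)\ge\omega I'-o_p(\omega),$$

with a remainder that does not depend on $j$.

On the other hand, $\|f-\delta u\|^2=I'$. The maximum of $W_j(f-\delta u)$ over the $m_0$ ineffective arms is therefore at most $\omega(I'\beta_0/r)^{1/2}+o_p(\omega)$. Since $rI'>\beta_0$, the probability that some ineffective arm blocks $k$ tends to zero. ∎

*Proof of Corollary 1.* Parts (a) and (c) follow from (3.1) and Theorem 2.

For (b), note that $\beta_1/(4R)<1/R_{\max}$. Hence $r^*=1/R_{\max}$ exactly when $\beta_0=1$ and $R_{\max}=I$. The latter is the equality case of the Cauchy–Schwarz inequality. ∎

### S6 Proof of Proposition 1

Write $G$ for the common censoring curve, and take the nonincreasing version of $(\log\Lambda_*)'$. The function $q=hG(\log\Lambda_*)'$ is nonnegative and nonincreasing. Put $w(t)=q(t\vee\tau_L)$ for $t\le\tau_U$, and $w(t)=0$ afterward. Then $w(t)=\nu([t,\tau_U])$ almost everywhere for a finite measure $\nu$ on $\mathcal T$.

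Since $w\le q$, we can write $w=fG(\log\Lambda_*)'$ with $0\le f\le h$. Thus $\kappa_{\nu,s}=A_s/y_s$, where

$$A_s(u)=\int_u^{\bar\tau}f\,y_s\,d\log\Lambda_* .$$

Because $y_s$ is nonincreasing and left-continuous, $y_s(t)=\zeta_s([t,\bar\tau])$ for a finite measure $\zeta_s$. Put $D(u,v)=\int_u^vf\,d\log\Lambda_*$, which is bounded because $w/G$ is. Fubini's theorem and the Cauchy–Schwarz inequality give

$$A_s(u)=\int_{[u,\bar\tau]}D(u,v)\,\zeta_s(dv),\qquad\frac{A_s(u)^2}{y_s(u)}\le\int_{[u,\bar\tau]}D(u,v)^2\,\zeta_s(dv).$$

Since $d\log\Lambda_s=d\log\Lambda_*$, integration by parts yields the Hardy-type identity

$$\int_0^vD(u,v)^2\,d\Lambda_s(u)=2\int_0^vD(u,v)f(u)\,d\Lambda_s(u).$$

Integrate against $\zeta_s$, use $f\le h$, and sum over the strata with weights $p_s$. This gives

$$\|\kappa_\nu\|^2\le2\langle h,\kappa_\nu\rangle .\tag{S3}$$

Monotonicity of $h$ implies $\int_0^th\,d\Lambda_s\ge h(t)\Lambda_s(t)$. Therefore

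$$\langle h,\kappa_\nu\rangle=\sum_sp_s\int w(t)S_s(t)\int_0^th\,d\Lambda_s\,dt\ \ge\ \sum_sp_s\int_{\mathcal T}h^2y_s\,d\Lambda_s=\|h\mathbf 1_{\mathcal T}\|^2 .$$

If the right-hand side is zero, there is nothing to prove. Otherwise (S3) gives

$$R\ge\frac{\langle h,\kappa_\nu\rangle^2}{\|\kappa_\nu\|^2}\ge\tfrac12\langle h,\kappa_\nu\rangle\ge\tfrac12\|h\mathbf 1_{\mathcal T}\|^2 .\qquad∎$$
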